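# Sharp Jackson and Bernstein Exponents in Sequence Spaces with Volume-Preserving Dilations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Garrigós and Hernández proved Jackson and Bernstein inequalities between the Besov and Triebel-Lizorkin sequence spaces of any matrix $M$ with $|\det M|>1$. Their exponents do not depend on $M$. We find the optimal exponents in the boundary case $|\det M|=1$. When all eigenvalues have modulus one, they are explicit functions of the sizes of the Jordan blocks. We also obtain the exact orders, logarithms included, except for one critical relation among the indices, where a factor $N^{o(1)}$ is left undetermined. As an application we determine the limiting Bernstein inequality for every invertible $M$, answering a question of those authors.

## 1. INTRODUCTION

Many questions about $N$-term wavelet approximation reduce to a pair of inequalities between sequence spaces,

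$$\sigma_N(\mathbf c)_{\mathfrak f_{p,r}}\le CN^{-\varepsilon}\|\mathbf c\|_{\mathfrak b_{\tau,q}}\qquad\text{and}\qquad \|\mathbf c\|_{\mathfrak b_{\tau,q}}\le CN^{\beta}\|\mathbf c\|_{\mathfrak f_{p,r}},$$

the second for sequences with at most $N$ non-zero entries. Garrigós and Hernández [7] studied them for spaces built on the tiles $M^{-j}([0,1)^d+\mathbf k)$. They found the optimal exponents $\varepsilon=1/\max\{\tau,q\}-1/p$ and $\beta=1/\min\{\tau,q\}-1/p$, whenever these are positive. An unusual feature of their theorems is that $M$ need not be expansive. The only hypothesis is $|\det M|>1$, and the shape of the tiles plays no role.

In this paper we determine what happens at the boundary of that hypothesis. If $|\det M|=1$, all tiles have the same volume, and everything depends on how they can overlap. When $M$ has an eigenvalue off the unit circle, the exponents of [7] survive, at the price of a logarithm which we compute exactly. When all eigenvalues lie on the circle, the exponents themselves can change. If $n_1,n_2,\dots$ are the sizes of the Jordan blocks, the Jackson exponent is the least of $1/\tau-1/p$, $1/q-1/p$ and

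$$\min_{0\le a_b<n_b}\ \frac{\frac1q-\frac1r+\big(\frac1\tau-\frac1p\big)\sum_b\binom{a_b+1}2+\frac1p\sum_b\binom{n_b-a_b}2}{1+\sum_b\binom{a_b+1}2},$$

provided that all three are positive. The Bernstein exponent depends on $M$ only through $\kappa=\sum_b\binom{n_b}2$. For a single shear ($\kappa=1$), Besicovitch sets force a further logarithm in part of the range. Theorems 5.1 and 6.1 give the exact orders, apart from one critical case in each, where we obtain only the exponent.

We also settle the problem raised in [7, Remark 5.6]. For $\tau=p\le q<r$, that paper bounds the Bernstein constant by $(\log N)^{1/p}$ and asks whether the power can be lowered. The true order is

$$(\log N)^{1/q-1/r}\qquad\text{or}\qquad N^{(1/q-1/r)/(1+\kappa)},$$

according as $M$ does or does not have an eigenvalue off the unit circle.

The first alternative is elementary. For dyadic cubes it is close to the logarithmic estimates for the Haar system in [13]; see also [11] for $N$-term approximation in dyadic Triebel-Lizorkin spaces. The main work lies in Theorem 4.1, a mixed-norm inequality of Kakeya type which holds without loss for every Jordan form.

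We recall some related work. For one Jordan block, certain ranges of Theorem 4.1 are discrete relatives of the restricted X-ray estimates of Christ and Erdoğan [3] and Dendrinos and Stovall [5]. Kakeya-type bounds for planks attached to a curve appear in [6]. Gressman [8] reduced Radon-like estimates on a critical scaling line to a testing condition. We use his form of the visibility lemma of Guth [10] and Zhang [14], which is the only deep result that we quote. We combine it with a curvature estimate that accommodates Jordan blocks of unequal sizes as well as mixed norms.

Finally, volume-preserving matrices enter wavelet theory through composite dilations [9], and Vera [12] has given upper and lower democracy bounds for the related shearlet sequence spaces. Our results concern the sequence spaces of a single matrix, and we make no assertion about wavelet bases.

## 2. SEQUENCE SPACES ASSOCIATED WITH A GENERAL MATRIX

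Fix an invertible real $d\times d$ matrix $M$. The *tiles of level* $j\in\mathbb Z$ are the sets $M^{-j}([0,1)^d+\mathbf k)$, $\mathbf k\in\mathbb Z^d$. They form a partition $\mathcal I_j$ of $\mathbb R^d$. Tiles of different levels always count as different indices. For $\mathbf c=\{c_I\}$ we let $\mathbf c_j$ be its restriction to $\mathcal I_j$.

**Definition 2.1.** For $0<p,\tau,q<\infty$ and $0<r\le\infty$, the spaces $\mathfrak f_{p,r}$ and $\mathfrak b_{\tau,q}$ are given by the quasi-norms

$$\|\mathbf c\|_{\mathfrak f_{p,r}}=\Big\|\Big[\sum_I(|c_I|\,|I|^{-1/p}\chi_I)^r\Big]^{1/r}\Big\|_{L^p},\qquad \|\mathbf c\|_{\tau,q}=\Big[\sum_j\|\mathbf c_j\|_{\ell_\tau}^q\Big]^{1/q}.$$

When $|\det M|>1$, Jackson and Bernstein inequalities for the spaces $\mathfrak f^s_{p,r}$ and $\mathfrak b^\alpha_{\tau,q}$ of [7] require $s/d-1/p=\alpha/d-1/\tau$. The substitution $c_I=|I|^{-s/d+1/p-1/2}s_I$ then identifies that pair with ours. When $|\det M|=1$ the weights disappear.

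Let $\Sigma_N$ be the set of sequences with at most $N$ non-zero entries, and let $\sigma_N(\mathbf c)$ be the distance from $\mathbf c$ to $\Sigma_N$ in $\mathfrak f=\mathfrak f_{p,r}$. For $N\ge2$ we study

$$J_N=\sup_{\mathbf c\in\mathfrak b_{\tau,q}}\frac{\sigma_N(\mathbf c)}{\|\mathbf c\|_{\tau,q}},\qquad B_N=\sup_{\mathbf c\in\Sigma_N}\frac{\|\mathbf c\|_{\tau,q}}{\|\mathbf c\|_{\mathfrak f}},\qquad E_N(\tau,q;p,r)=\sup_{\mathbf c\in\Sigma_N}\frac{\|\mathbf c\|_{\mathfrak f}}{\|\mathbf c\|_{\tau,q}}.$$

Implicit constants may depend on $M$ and the indices. By taking powers of $|c_I|$, one sees that multiplying all four indices by $\lambda$ raises $B_N$ and $E_N$ to the power $1/\lambda$. We refer to this as *rescaling*.

We say that $M$ has *polynomial growth* if all its eigenvalues have modulus one, and *exponential growth* otherwise.

Suppose that $M$ has polynomial growth, with complex Jordan blocks of sizes $n_b$. For integer vectors $\mathbf a$ with $0\le a_b<n_b$, and for $x,y\ge0$, put

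$$A(\mathbf a)=\sum_b\binom{a_b+1}2,\qquad D(\mathbf a)=\sum_b\binom{n_b-a_b}2,\qquad \Phi(x,y)=\min_{\mathbf a}\{A(\mathbf a)x+D(\mathbf a)y\}.$$

The choice $a_b=n_b-1$ gives $A=\kappa:=\sum_b\binom{n_b}2$ and $D=0$. Every other choice has $D\ge1$. Hence

$$\Phi(x,y)=\kappa x\qquad\text{if }\kappa x\le y.\tag{2.1}$$

We shall use the following coordinates. The Jordan decomposition gives $M=M_sU=UM_s$, where $\sup_{j\in\mathbb Z}\|M_s^j\|<\infty$ and $U$ is real and unipotent, with blocks of sizes $n_b$. We identify $x\in\mathbb R^d$ with a tuple of real polynomials $(P_b)$, $\deg P_b<n_b$, in such a way that $\log U$ is differentiation. The coordinates of $U^tx$ are then the numbers $P_b^{(i)}(t)$, $0\le i<n_b$. We normalize the identification to preserve measure. Since $U^tI=U^{t-j}M_s^{-j}M^jI$,

$$\operatorname{diam}U^tI\le C\qquad\text{for }I\in\mathcal I_j,\ \ j\le t\le j+1.\tag{2.2}$$

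**Lemma 2.2.** *Let $I\in\mathcal I_j$, $I'\in\mathcal I_i$ and $n=|i-j|\ge1$.*

(i) *If $M$ has exponential growth and $1<p<\infty$, then $|I\cap I'|\lesssim\rho^n|I|^{1/p}|I'|^{1/p'}$ for some $\rho=\rho(M,p)<1$.*

(ii) *If $M$ has polynomial growth, then $|I\cap I'|\lesssim n^{-\min\{\kappa,2\}}$.*

*Proof.* If $|\det M|\ne1$, use $|I\cap I'|\le\min\{|I|,|I'|\}$. Otherwise $|I\cap I'|=|Q\cap M^nQ'|$ for two unit cubes $Q,Q'$. If $s_1\ge\dots\ge s_d$ are the singular values of $M^n$, this is at most

$$C\prod_l\min\{1,s_l\}=C\prod_l\max\{1,s_l\}^{-1}.$$

In case (i) the spectral radius exceeds one, so $s_1$ grows exponentially. In case (ii), $s_1\gtrsim n^{\max n_b-1}$, and $s_2\gtrsim n$ if two Jordan blocks have size at least two. □

## 3. TEST SEQUENCES

All our lower bounds come from four configurations. We write $\mathbf 1_\Gamma$ for the indicator sequence of a set $\Gamma$ of tiles. We say that $\Gamma$ has *shape* $(L,n)$ if it occupies at most $L$ levels, with at most $n$ tiles in each.

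**Example 3.1 (disjoint tiles).** If $\Gamma$ consists of $N$ disjoint tiles, then $\|\mathbf 1_\Gamma\|_{\mathfrak f}=N^{1/p}$. Such sets exist with shape $(1,N)$ and with shape $(N,1)$.

**Example 3.2 (a ball).** Let $N$ be large, let $L=\lfloor c\log N\rfloor$, and let $X$ be a ball of volume $N/L$. Let $\Gamma$ consist of the tiles of levels $0\le j<L$ that meet $X$. If $c=c(M)>0$ is small, all these tiles lie in the double of $X$, and $\operatorname{Card}\Gamma\le N^2$. The sequence $c_I=|I|^{1/p}$, $I\in\Gamma$, therefore satisfies

$$\|\mathbf c\|_{\mathfrak f}\sim L^{1/r}|X|^{1/p},\qquad\|\mathbf c\|_{p,q}\sim L^{1/q}|X|^{1/p}.$$

If $|\det M|=1$, then $\mathbf c=\mathbf 1_\Gamma$ and each of the $L$ levels contains $\sim N/L$ tiles.

**Example 3.3 (boxes of polynomials).** Let $M$ have polynomial growth and fix $\mathbf a$. The box

$$X=\{|P_b^{(i)}(0)|\le L^{a_b-i}\ \text{ for all }b\text{ and }0\le i<n_b\}$$

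has volume $\sim L^{A(\mathbf a)-D(\mathbf a)}$. Let $\Gamma$ consist of the tiles of levels $0\le j<L$ that meet $X$. On $X$, Taylor's formula gives $|P_b^{(i)}(j)|\le eL^{a_b-i}$. Thus $M^jX$ meets $O(L^{A(\mathbf a)})$ lattice cubes. It follows that $\Gamma$ has shape $(L,CL^{A(\mathbf a)})$, while

$$\|\mathbf 1_\Gamma\|_{\mathfrak f}\gtrsim L^{1/r+(A(\mathbf a)-D(\mathbf a))/p}.\tag{3.1}$$

If $a_b=n_b-1$ for all $b$, then (2.2) and Taylor's formula at $j$ show that every tile of $\Gamma$ lies in $CX$. In this case

$$\operatorname{Card}\Gamma\sim L^{1+\kappa},\qquad\|\mathbf 1_\Gamma\|_{\mathfrak f}\sim L^{1/r+\kappa/p},\qquad\|\mathbf 1_\Gamma\|_{\tau,q}\sim L^{1/q+\kappa/\tau}.\tag{3.2}$$

**Example 3.4 (a Besicovitch set).** Let $\kappa=1$, so that $U^j(x_1,x_2,x')=(x_1+jx_2,x_2,x')$. We use the classical construction of Perron and Schoenberg. Let $L=2^n$, and for $j=\sum_{i<n}e_i2^i$ with $e_i\in\{0,1\}$, put $h_j=C\sum_ie_i2^i\,i/n$. If $C$ is large, (2.2) shows that

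$$T_j=\{|x_1+jx_2-h_j|\le C,\ \ 0\le x_2\le C,\ \ |x'|\le C\}$$

contains a tile of level $j$. Let $\Gamma$ consist of one such tile for each $0\le j<L$.

Suppose that $Ck/n\le x_2\le C(k+1)/n$. In the sum $h_j-jx_2=\sum_ie_i2^i(Ci/n-x_2)$, the terms with $i\le k$ contribute $O(2^k/n)$. The remaining part takes at most $2^{n-k}$ values. The $x_1$-sections of $\bigcup T_j$ therefore have length $O(2^n/n+2^{n-k})$. Integrating, $|\bigcup T_j|\lesssim L/\log L$.

Since $\int\sum_{I\in\Gamma}\chi_I=L$, Hölder's inequality gives

$$\|\mathbf 1_\Gamma\|_{\mathfrak f}\gtrsim L^{1/p}(\log L)^{1/r-1/p}\qquad\text{if }r<p,$$

and the reverse estimate if $r>p$.

## 4. EMBEDDINGS INTO $\mathfrak f_{p,r}$

By rescaling, it is essentially enough to consider $r=1$. For a finitely supported $\mathbf c\ge0$ and a set $\Delta$ of levels we write

$$F_j=\sum_{I\in\mathcal I_j}c_I|I|^{-1/p}\chi_I,\qquad S_\Delta=\sum_{j\in\Delta}F_j,\qquad S=S_{\mathbb Z}.$$

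The main result of this section says that, for $q<p$, the boxes of Example 3.3 are the only obstruction to an embedding.

**Theorem 4.1.** *Let $M$ have polynomial growth, $1<q<p<\infty$ and $0<\tau\le p$. Then the inequality*

$$\Big\|\sum_I|c_I|\chi_I\Big\|_{L^p}\lesssim\|\mathbf c\|_{\tau,q}\tag{4.1}$$

*holds if and only if $1-1/q\le\Phi(1/\tau-1/p,\,1/p)$.*

### 4.1. Construction of weights

Let $\operatorname{vol}(\Lambda)=\det(\Lambda\Lambda^T)^{1/2}$ denote the volume spanned by the rows of a matrix $\Lambda$. The next statement is [8, Lemma 1], applied to the maps $x\mapsto\Lambda x-y$ and integrated over $y\in Y$.

**Lemma 4.2 (visibility lemma).** *Let $\psi\ge0$ be a Borel function on $\mathbb R^d$ with bounded support and $\int\psi=1$. There is a Borel family of $d\times d$ matrices $W_x$ with $|\det W_x|=1$ such that*

$$\int_{\Lambda^{-1}Y}\psi(x)^{1-k/d}\operatorname{vol}(\Lambda W_x)\,dx\le C_d|Y|$$

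*for every linear surjection $\Lambda:\mathbb R^d\to\mathbb R^k$, $1\le k\le d$, and every Borel set $Y\subset\mathbb R^k$.*

To use it we need lower bounds for the volumes. For $\operatorname{Im}z>0$ and $t\in\mathbb R$, let $\Pi_z(t)=\operatorname{Im}z/|t-z|^2$. Note that $\int\Pi_z=\pi$.

**Lemma 4.3.** *Let $\gamma:\mathbb R\to\mathbb R^n$ be a polynomial curve of degree less than $n$. Put $V_0=1$ and $V_a=|\gamma\wedge\gamma'\wedge\dots\wedge\gamma^{(a-1)}|$, and assume that the constant $\delta=V_n$ is non-zero. Let $K>0$ be a function with $K\ge\sum_z\Pi_z$, where $z$ runs with multiplicity over the zeros of the polynomials $V_1^2,\dots,V_{n-1}^2$ in the upper half-plane. Then*

$$V_a(t)\ge\delta^{a/n}K(t)^{-a(n-a)/2},\qquad 0\le a\le n,\ \ t\in\mathbb R.$$

*Proof.* It suffices to show that

$$V_{a-1}V_{a+1}/V_a^2\le K,\qquad 0<a<n.\tag{4.2}$$

Indeed, the sequence $\log V_a+\frac12a(n-a)\log K$ is then concave in $a$, with end values $0$ and $\log\delta$.

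Fix $t_0$ and put $\xi=\gamma\wedge\dots\wedge\gamma^{(a-1)}$, so that $\xi'=\gamma\wedge\dots\wedge\gamma^{(a-2)}\wedge\gamma^{(a)}$. Let $e_0,e_1,\dots$ be the Gram-Schmidt basis of $\gamma(t_0),\gamma'(t_0),\dots$. The polynomial

$$h(t)=\langle\xi(t),\,e_0\wedge\dots\wedge e_{a-2}\wedge e_a\rangle$$

satisfies $|h|\le V_a$ on $\mathbb R$, $h(t_0)=0$, and $|h'(t_0)|=(V_{a-1}V_{a+1}/V_a)(t_0)$.

We now argue as in the classical Bernstein inequality for rational functions (compare [1, Chapter 7]). Write $V_a=|Q|$ on $\mathbb R$, where $Q$ is a polynomial with all its zeros in the open upper half-plane. By the maximum principle, $|h/Q|\le1$ in the closed lower half-plane. Hence $Q+\zeta h$ has no zeros there when $|\zeta|<1$. Its logarithmic derivative at $t_0$ therefore has non-negative imaginary part:

$$\operatorname{Im}\frac{Q'(t_0)}{Q(t_0)}+\operatorname{Im}\frac{\zeta h'(t_0)}{Q(t_0)}\ge0.$$

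Varying $\zeta$ gives $|h'(t_0)|/V_a(t_0)\le\sum_{Q(z)=0}\Pi_z(t_0)$, which proves (4.2). □

**Proposition 4.4.** *Let $M$ have polynomial growth and let $\psi$ be as in Lemma 4.2. There is a Borel function $K_x(t)>0$, which for each $x$ is a sum of at most $C_d$ kernels $\Pi_z(t)$, such that the functions $k_j(x)=\int_j^{j+1}K_x(t)\,dt$ satisfy*

$$\int_I\psi^{1-y}\,k_j^{-\Phi(1-y,y)}\,dx\le C,\qquad I\in\mathcal I_j,\ \ 0<y<1.\tag{4.3}$$

*The constant $C$ depends only on $M$.*

*Proof.* Take $W_x$ from Lemma 4.2. Let $g_b(t)$ be the row vector of the functional $P\mapsto P_b(t)$, multiplied on the right by $W_x$. The vectors $g_b^{(i)}(t)$, $0\le i<n_b$, span a subspace $H_b$ independent of $t$, and $\mathbb R^d=\bigoplus_bH_b$.

Let $\gamma_b$ be the component of $g_b$ orthogonal to $H_1+\dots+H_{b-1}$. It satisfies the hypotheses of Lemma 4.3 in a space of dimension $n_b$. By Gram-Schmidt, the corresponding constants satisfy $\prod_b\delta_b(x)=|\det(U^tW_x)|=1$. Let $K_x$ be the sum of all the kernels that the lemma associates with the curves $\gamma_b$, plus $1/(1+t^2)$. This is a Borel function of $(x,t)$.

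For integers $0\le a_b\le n_b$, let $\Lambda_{\mathbf a,t}$ send $x$ to $(P_b^{(i)}(t))_{b,\,i<a_b}$. The volume of $\Lambda_{\mathbf a,t}W_x$ is the product of the distances from each row to the span of the preceding ones. Enlarging these spans can only decrease the distances. Lemma 4.3 thus gives

$$\operatorname{vol}(\Lambda_{\mathbf a,t}W_x)\ge\prod_b\big|\gamma_b\wedge\dots\wedge\gamma_b^{(a_b-1)}\big|\ge\prod_b\delta_b(x)^{a_b/n_b}K_x(t)^{-a_b(n_b-a_b)/2}.$$

If $I\in\mathcal I_j$ and $j\le t\le j+1$, then $\Lambda_{\mathbf a,t}I$ has bounded diameter by (2.2). Writing $|\mathbf a|=\sum a_b$, we obtain from Lemma 4.2

$$\int_I\psi^{1-|\mathbf a|/d}\prod_b\delta_b^{a_b/n_b}K_x(t)^{-a_b(n_b-a_b)/2}\,dx\le C.\tag{4.4}$$

For $\mathbf a=0$ this is just $\int_I\psi\le1$.

Now choose $\mathbf a$ at random, with $a_b\in\{\lfloor n_by\rfloor,\lceil n_by\rceil\}$ of mean $n_by$. The mean of $a_b(n_b-a_b)/2$ is a concave, piecewise linear function of $y$. On $[a/n_b,(a+1)/n_b]$ it equals

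$$\binom{a+1}2(1-y)+\binom{n_b-a}2y,$$

as one checks at the two endpoints. By concavity it is the minimum of these affine functions. The sum of these means over $b$ is therefore $\Phi(1-y,y)$.

Apply Hölder's inequality to the geometric mean, over $\mathbf a$, of the integrands in (4.4). The factors $\delta_b$ combine to $\prod_b\delta_b^{\,y}=1$, and we get

$$\int_I\psi^{1-y}K_x(t)^{-\Phi(1-y,y)}dx\le C.$$

Integration over $t\in[j,j+1]$ and Jensen's inequality give (4.3). □

### 4.2. Proof of Theorem 4.1

To treat mixed norms we need one more property of the kernels.

**Lemma 4.5.** *Given $t_0<\dots<t_m$, there is a function $\mu\ge0$ with $\int\mu\le Cm^2$ and the following property. For every $z$ in the upper half-plane, $\Pi_z\le\mu$ on all but at most three of the intervals $\Delta=[t_{i-1},t_i)$.*

*Proof.* With $s,s'$ running over the points $t_i$, put

$$\mu(t)=\sum_\Delta\frac{2\chi_\Delta(t)}{|\Delta|}+\sum_{s\ne s'}\frac{4|s-s'|}{|t-s|^2}\,\chi_{\{|t-s|\ge|s-s'|\}}.$$

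Each summand has integral at most $8$.

Given $z$, let $s$ be a point $t_i$ nearest to $z$, and let $\ell=|z-s|\ge\operatorname{Im}z$. Discard the intervals containing $\operatorname{Re}z$, $s-\ell$ or $s+\ell$. Let $t$ belong to one of the remaining intervals $\Delta$. An endpoint of $\Delta$ lies between $t$ and $\operatorname{Re}z$. Hence $|t-z|\ge\ell$ and $|t-s|\le2|t-z|$, so that

$$\Pi_z(t)\le\min\{1/\ell,\ 4\ell/|t-s|^2\}.$$

If $\Delta\subset(s-\ell,s+\ell)$, then $1/\ell\le2/|\Delta|$. Otherwise the endpoint $s'$ of $\Delta$ nearest to $s$ satisfies $\ell\le|s-s'|\le|t-s|$. In both cases $\Pi_z(t)\le\mu(t)$. □

*Proof of Theorem 4.1.* Necessity follows from (3.1) with $r=1$.

For sufficiency, observe that $\Phi(\cdot,1/p)$ is concave and non-decreasing, vanishes at $0$, and has integer slopes. Let $x_0>0$ be the first point at which it equals $1/q'$. The slopes before $x_0$ are at least one, so $x_0\le1/q'<1/p'$. Increasing $\tau$ only strengthens (4.1), so we may assume that $1/\tau=1/p+x_0$. Then $1<\tau<p$. By homogeneity, $y=\tau/p$ satisfies $\Phi(1-y,y)=\tau/q'$.

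Fix a finite set of tiles, and let $\mathbf C<\infty$ be the best constant in (4.1) for sequences supported on it. We bound $\mathbf C$ by a splitting in the spirit of the broad-narrow method of [2]. Take such a sequence $\mathbf c\ge0$ with $\|\mathbf c\|_{\tau,q}=1$. Put $\nu_j=\|\mathbf c_j\|_\tau^q$, so that $\sum\nu_j=1$. Apply Proposition 4.4 to $\psi=S^p/\|S\|_p^p$, and note that $\|S\|_p=\int\psi^{1/p'}S$.

Let $0<\eta<1$. Proceeding from left to right, divide the levels in use into runs $\Delta=[t_{i-1},t_i)$ with integer endpoints. Each run is either a longest one with $\nu(\Delta):=\sum_{j\in\Delta}\nu_j\le\eta$, or a single level with $\nu_j>\eta$. Two consecutive runs have total mass greater than $\eta$, so there are at most $2/\eta+1$ runs.

Take $\mu$ from Lemma 4.5 and put $\mu_j=\int_j^{j+1}\mu$. For each $x$, the inequality $k_j(x)\le C_d\mu_j$ holds for all levels $j$ outside at most $3C_d$ runs. With $G_j=\{x:k_j(x)\le C_d\mu_j\}$, it follows that

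$$S\le\sum_jF_j\chi_{G_j}+3C_d\max_\Delta S_\Delta.\tag{4.5}$$

For the last term we use $\|F_j\|_p=\|\mathbf c_j\|_p\le\nu_j^{1/q}$ on runs of the second kind, and the definition of $\mathbf C$ on the others:

$$\big\|\max_\Delta S_\Delta\big\|_p^p\le\sum_j\nu_j^{p/q}+\mathbf C^p\sum_{\nu(\Delta)\le\eta}\nu(\Delta)^{p/q}\le1+\mathbf C^p\eta^{p/q-1}.$$

For the first term, put $\lambda_j=\int\psi k_j$. Since $\sum_jk_j\le\pi C_d$, we have $\sum\lambda_j\le\pi C_d$. Hölder's inequality gives

$$\int_{G_j}\psi^{1/p'}F_j\le\Big(\int F_j^\tau\,\psi^{1-y}k_j^{-\tau/q'}\Big)^{1/\tau}\Big(\int_{G_j}\psi\,k_j^{\tau'/q'}\Big)^{1/\tau'}.$$

By (4.3), the first factor is at most $C\nu_j^{1/q}$. The second is at most $C(\lambda_j+\mu_j)^{1/q'}$. This follows from Jensen's inequality if $\tau'\le q'$, and from $k_j^{\tau'/q'}\le(C_d\mu_j)^{\tau'/q'-1}k_j$ on $G_j$ if $\tau'>q'$. By Hölder's inequality in $j$, the sum of these terms is bounded by a constant $C_\eta$.

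Integrating (4.5) against $\psi^{1/p'}$ and taking the supremum over $\mathbf c$, we obtain

$$\mathbf C\le C_\eta+3C_d\big(1+\eta^{1/q-1/p}\,\mathbf C\big).$$

Since $q<p$, a sufficiently small $\eta$ gives a bound for $\mathbf C$ that is independent of the finite set of tiles. Monotone convergence completes the proof. □

### 4.3. The limiting cases

We now collect all the upper bounds that will be needed.

**Proposition 4.6.** *Let $\tau,q\le p$ and $E_N=E_N(\tau,q;p,r)$. If $q\le r$, then $E_N\le1$. If $r<q$, the following hold.*

(i) *If $M$ has exponential growth, then $E_N\lesssim(\log N)^{1/r-1/q}$. If moreover $|\det M|=1$ and $\tau<p$, then $E_N\lesssim1$.*

(ii) *Let $M$ have polynomial growth, and assume that*

$$1/r-1/q\le\Phi(1/\tau-1/p,\,1/p).\tag{4.6}$$

*If $q<p$, then $E_N\lesssim1$. If $q=p$, then:*

- *$E_N\lesssim_\eta N^\eta$ for every $\eta>0$;*
- *$E_N\lesssim(\log N)^{1/r-1/p}$ if $\kappa=1$;*
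- *$E_N\lesssim1$ if $\kappa\ge2$ and (4.6) is strict.*

*Proof.* For $q\le r$, Minkowski's inequality gives $\|\mathbf c\|_{\mathfrak f_{p,r}}\le\|\mathbf c\|_{\mathfrak f_{p,q}}\le\|\mathbf c\|_{p,q}\le\|\mathbf c\|_{\tau,q}$. Otherwise we rescale to $r=1<q\le p$. We shall use the elementary inequality

$$S^p\le p\sum_jF_j\Big(\sum_{i\le j}F_i\Big)^{p-1}.\tag{4.7}$$

(i) If $\mathbf c$ is supported on the levels in one residue class modulo $m$, then (4.7) implies

$$\|S\|_p^p\lesssim\sum_{n\ge0}(1+n)^{2(p-1)}\sum_j\int F_jF_{j-nm}^{p-1}.\tag{4.8}$$

The term $n=0$ equals $\|\mathbf c\|_{p,p}^p$. For $\mathbf c\in\Sigma_N$ and $i\neq j$, Lemma 2.2 and Hölder's inequality give

$$\int F_jF_i^{p-1}\lesssim N\rho^{|i-j|}\|\mathbf c_j\|_p\|\mathbf c_i\|_p^{p-1}.$$

Choose $m\sim\log N$ with $N\rho^m\le1/2$. Then (4.8) yields $\|S\|_p\lesssim\|\mathbf c\|_{p,p}\le\|\mathbf c\|_{\tau,q}$ on each class. Summing over the $m$ classes costs a factor $m^{1/q'}$.

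Now let $|\det M|=1$ and $\tau<p$. We may assume that $\tau\ge\max\{1,p-1\}$. The matrix $(|I\cap I'|)_{I\in\mathcal I_j,I'\in\mathcal I_i}$ has row and column sums equal to one, and entries $O(\rho^{|i-j|})$. Young's inequality for such kernels gives

$$\int F_jF_i^{p-1}\lesssim\rho^{(p/\tau-1)|i-j|}\|\mathbf c_j\|_\tau\|\mathbf c_i\|_\tau^{p-1},$$

and we conclude by (4.8) with $m=1$.

(ii) The case $q<p$ is Theorem 4.1, so let $q=p$. Applying that theorem with an outer index slightly below $p$, and then Hölder's inequality, we get

$$\|S\|_p\lesssim_\eta R^\eta\|\mathbf c\|_{\tau,p}\qquad\text{if $\mathbf c$ occupies at most $R$ levels.}\tag{4.9}$$

This proves the bound $N^\eta$.

If $\kappa=1$, then $\Phi(x,y)=\min\{x,y\}$, and (4.6) means that $\tau\le1$ and $p\le2$. We use Córdoba's $L^2$ argument [4]. On any fixed set of $N$ levels, Lemma 2.2 and Schur's test give

$$\|S\|_2^2\lesssim\sum_{i,j}\frac{\|\mathbf c_i\|_1\|\mathbf c_j\|_1}{1+|i-j|}\lesssim(\log N)\|\mathbf c\|_{1,2}^2.$$

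Interpolation with $\|S\|_1\le\|\mathbf c\|_{1,1}$ yields $\|S\|_p\lesssim(\log N)^{1/p'}\|\mathbf c\|_{1,p}$, as required.

Finally, let $\kappa\ge2$ and let (4.6) be strict. We claim that there is $\delta>0$ such that

$$\int S_{\Delta'}S_{\Delta''}^{p-1}\lesssim R^{-\delta}\sum_{j\in\Delta}\|\mathbf c_j\|_\tau^p\tag{4.10}$$

whenever $\Delta$ is an interval of at most $3R$ integers and $\Delta',\Delta''\subset\Delta$ are at distance at least $R/2$.

To prove this, assume that $\mathbf c$ is supported on the levels in $\Delta$ and that $\|\mathbf c\|_{\tau,p}=1$. Define $\tau_1,p_1$ by

$$\frac1\tau=\theta+\frac{1-\theta}{\tau_1},\qquad\frac1p=\frac\theta2+\frac{1-\theta}{p_1}.$$

Fix $\theta>0$ so small that $p_1>\max\{1,\tau_1\}$ and (4.6) still holds for the indices $(\tau_1,p_1;p_1,1)$. For $I\in\mathcal I_j$ with $b_j:=\|\mathbf c_j\|_\tau\ne0$, put

$$g_I=(c_I/b_j)^{\tau}b_j^{p/2},\qquad h_I=(c_I/b_j)^{\tau/\tau_1}b_j^{p/p_1}.$$

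Then $c_I=g_I^\theta h_I^{1-\theta}$ and $\|\mathbf g\|_{1,2}=\|\mathbf h\|_{\tau_1,p_1}=1$. Denote by $S^{\mathbf g}$ and $S^{\mathbf h}$ the sums formed with these sequences. By Lemma 2.2,

$$\|S^{\mathbf g}_{\Delta'}S^{\mathbf g}_{\Delta''}\|_1\lesssim R^{-2}\|\mathbf g\|_{1,1}^2\lesssim R^{-1}.$$

Hölder's inequality and (4.9) then give

$$\|S_{\Delta'}S_{\Delta''}\|_{p/2}\le\|S^{\mathbf g}_{\Delta'}S^{\mathbf g}_{\Delta''}\|_1^\theta\,\|S^{\mathbf h}\|_{p_1}^{2(1-\theta)}\lesssim R^{-\theta/2}.$$

Let $s=\min\{1,p-1\}\le p/2$. The left side of (4.10) is at most $\|S_{\Delta'}S_{\Delta''}\|_{p/2}^{s}\|S\|_p^{p-2s}$, so one more use of (4.9) proves the claim.

Now decompose the inner sum in (4.7) dyadically:

$$\|S\|_p^p\lesssim\sum_j\|F_j\|_p^p+\sum_{R=1,2,4,\dots}R^{\delta/2}\sum_j\int F_j\,S_{(j-2R,\,j-R]}^{p-1}.$$

For each $R$, split $\mathbb Z$ into runs $\Delta'$ of $\lceil R/2\rceil$ integers, and put $\Delta''=\bigcup_{j\in\Delta'}(j-2R,j-R]$. Estimate (4.10) applies, with $\Delta$ the smallest interval of integers containing both sets. These intervals have bounded overlap. Hence $\|S\|_p^p\lesssim\big(1+\sum_RR^{-\delta/2}\big)\|\mathbf c\|_{\tau,p}^p$. □

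## 5. JACKSON INEQUALITIES

In the next two sections we write

$$u=\frac1\tau-\frac1p,\qquad v=\frac1q-\frac1p,\qquad w=\frac1q-\frac1r.$$

For matrices of polynomial growth we also put

$$\varepsilon_*=\min_{\mathbf a}\frac{w+A(\mathbf a)u+D(\mathbf a)/p}{1+A(\mathbf a)},\qquad\beta_*=\frac{w+\kappa u}{1+\kappa}.$$

**Theorem 5.1.** *Let $|\det M|=1$, $0<p,\tau,q<\infty$ and $0<r\le\infty$. Put $\varepsilon=\min\{u,v\}$ if $M$ has exponential growth, and $\varepsilon=\min\{u,v,\varepsilon_*\}$ if it has polynomial growth. If $\varepsilon\le0$, no Jackson inequality with a positive exponent holds. If $\varepsilon>0$, then*

$$J_N\sim N^{-\varepsilon},$$

*except in the following cases.*

(a) *If $M$ has exponential growth and $\varepsilon=u>w$, then $J_N\sim N^{-\varepsilon}(\log N)^{\varepsilon-w}$.*

(b) *If $M$ has polynomial growth, $\kappa=1$, $r<p$ and $\varepsilon=v$, then $J_N\sim N^{-\varepsilon}(\log N)^{1/r-1/p}$.*

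(c) *If $M$ has polynomial growth, $\kappa\ge2$, $r<p$ and $\varepsilon=v=\varepsilon_*$, then $N^{-\varepsilon}\lesssim J_N\lesssim_\eta N^{-\varepsilon+\eta}$ for every $\eta>0$.*

*Proof.* Let $\varepsilon>0$, and define $1/\tau_0=1/\tau-\varepsilon$ and $1/q_0=1/q-\varepsilon$. Then $\tau_0,q_0\le p$, with equality exactly when $\varepsilon=u$ and $\varepsilon=v$, respectively. For polynomial growth, condition (4.6) for $(\tau_0,q_0)$ is equivalent to $\varepsilon\le\varepsilon_*$, and it is strict when $\varepsilon<\varepsilon_*$. Proposition 4.6 therefore gives

$$E_N(\tau_0,q_0;p,r)\lesssim\omega(N).\tag{5.1}$$

Here $\omega(N)$ is the stated logarithmic factor in (a) and (b), is $N^\eta$ with any $0<\eta<\varepsilon$ in (c), and is $1$ otherwise.

*Upper bound.* Let $\|\mathbf c\|_{\tau,q}=1$ and $\nu_j=\|\mathbf c_j\|_\tau^q$. Form $\mathbf c^{(N)}\in\Sigma_N$ by keeping the $\lfloor N\nu_j\rfloor$ largest entries of each level $j$. By Stechkin's inequality, the discarded part of a non-zero level has $\ell_{\tau_0}$-norm at most

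$$(\lfloor N\nu_j\rfloor+1)^{-\varepsilon}\nu_j^{1/q}\le N^{-\varepsilon}\nu_j^{1/q_0}.$$

Thus $\|\mathbf c-\mathbf c^{(N)}\|_{\tau_0,q_0}\le N^{-\varepsilon}$, and (5.1) gives $\|\mathbf c^{(2N)}-\mathbf c^{(N)}\|_{\mathfrak f}\lesssim\omega(N)N^{-\varepsilon}$. We sum these estimates over $N,2N,4N,\dots$, using the subadditivity of $\|\cdot\|_{\mathfrak f}^{\min\{1,p,r\}}$ and Fatou's lemma. The result is $\sigma_N(\mathbf c)\lesssim\omega(N)N^{-\varepsilon}$.

*Lower bound.* In case (c), test with $2N$ disjoint tiles of different levels. In all other cases, Section 3 supplies sets $\Gamma$ of shape $(L,n)$ with

$$\|\mathbf 1_\Gamma\|_{\mathfrak f}\gtrsim\omega(Ln)\,L^{1/q_0}n^{1/\tau_0},\tag{5.2}$$

for an unbounded sequence of values of $Ln$ with bounded consecutive ratios. Namely, we use Example 3.2 in case (a) and Example 3.4 in case (b). When $\omega=1$, we use Example 3.1 if $\varepsilon\in\{u,v\}$, and Example 3.3 with a minimizing $\mathbf a$ if $\varepsilon=\varepsilon_*$.

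If $\Gamma'\subset\Gamma$ has at most $\theta Ln$ elements, then Hölder's inequality and $\tau_0,q_0\le p$ give

$$\|\mathbf 1_{\Gamma'}\|_{\tau_0,q_0}\le\theta^{1/p}L^{1/q_0}n^{1/\tau_0}.$$

For a small fixed $\theta$, it follows from (5.1) that (5.2) remains true for $\Gamma\setminus\Gamma'$. Since $\|\mathbf 1_\Gamma\|_{\tau,q}\le L^{1/q}n^{1/\tau}$, we obtain $J_N\gtrsim\omega(Ln)(Ln)^{-\varepsilon}$ for $N\le\theta Ln$. Choosing $Ln\sim N$ gives the lower bound.

Finally, let $\varepsilon\le0$. Adding $h>0$ to both $1/\tau$ and $1/q$ replaces $\varepsilon$ by $\varepsilon+h$ and does not increase $J_N$. Hence $J_N\gtrsim N^{-(\varepsilon+h)}$ whenever $\varepsilon+h>0$, which excludes any power decay. □

## 6. BERNSTEIN TYPE INEQUALITIES

**Theorem 6.1.** *Let $|\det M|=1$, $0<p,\tau,q<\infty$ and $0<r\le\infty$. Put $\beta=\max\{0,u,v\}$ if $M$ has exponential growth, and $\beta=\max\{0,u,v,\beta_*\}$ if it has polynomial growth. Then*

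$$B_N\sim N^\beta,$$

*except in the following cases.*

(a) *If $M$ has exponential growth and $\beta=u<w$, then $B_N\sim N^\beta(\log N)^{w-\beta}$.*

(b) *If $M$ has polynomial growth, $\kappa=1$, $r>p$ and $\beta=v$, then $B_N\sim N^\beta(\log N)^{1/p-1/r}$.*

(c) *If $M$ has polynomial growth, $\kappa\ge2$, $r>p$ and $\beta=v=\beta_*$, then $N^\beta\lesssim B_N\lesssim_\eta N^{\beta+\eta}$ for every $\eta>0$.*

*Proof.* A single tile and Example 3.1 give $B_N\ge N^{\max\{0,u,v\}}$. For polynomial growth, (3.2) gives $B_N\gtrsim N^{\beta_*}$. The logarithms in (a) and (b) come from Examples 3.2 and 3.4.

For the upper bounds, note that the statement is invariant under rescaling. We may thus assume that all four indices exceed one and, for polynomial growth, that $\kappa(\beta-u)\le1/p'$. Hölder's inequality gives

$$\sum_I|c_Ig_I|=\int\sum_I|c_Ig_I|\,|I|^{-1}\chi_I\le\|\mathbf c\|_{\mathfrak f_{p,r}}\|\mathbf g\|_{\mathfrak f_{p',r'}}.$$

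Take the supremum over sequences $\mathbf g$ supported in the support of $\mathbf c$, with $\|\mathbf g\|_{\tau',q'}=1$. We find that, for any invertible $M$,

$$B_N\le E_N(\tau',q';p',r').\tag{6.1}$$

Define $1/\tau_0=1/\tau'+\beta$ and $1/q_0=1/q'+\beta$. On $\Sigma_N$, Hölder's inequality gives $\|\mathbf g\|_{\tau_0,q_0}\le N^\beta\|\mathbf g\|_{\tau',q'}$. Hence

$$B_N\le N^\beta E_N(\tau_0,q_0;p',r').$$

The new indices satisfy

$$\frac1{\tau_0}-\frac1{p'}=\beta-u\ge0,\qquad\frac1{q_0}-\frac1{p'}=\beta-v\ge0,\qquad\frac1{r'}-\frac1{q_0}=w-\beta.$$

For polynomial growth, (2.1) shows that condition (4.6) reads $w-\beta\le\kappa(\beta-u)$. This is the inequality $\beta\ge\beta_*$, and it is strict when $\beta>\beta_*$. Every upper bound now follows from Proposition 4.6. □

**Remark 6.2.** The cases (c) of Theorems 5.1 and 6.1 both correspond to $q=p$ with equality in (4.6). There we have determined the optimal exponent but not the exact order.

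## 7. APPLICATIONS

### 7.1. The limiting Bernstein inequality

The next result has no exceptional cases. For $|\det M|>1$ it answers the question in [7, Remark 5.6].

**Corollary 7.1.** *Let $M$ be invertible, and let $0<\tau=p\le q\le r\le\infty$ with $q<\infty$. Then*

$$B_N\sim\begin{cases}(\log N)^{1/q-1/r}&\text{if $M$ has exponential growth,}\\[2pt] N^{(1/q-1/r)/(1+\kappa)}&\text{if $M$ has polynomial growth.}\end{cases}$$

*Proof.* In the first case, rescale so that $p>1$. The upper bound follows from (6.1) and Proposition 4.6, and the lower bound from Example 3.2.

In the second case apply Theorem 6.1, in which now $\beta=w/(1+\kappa)$. Since $v\le0\le\beta$, the equality $\beta=v$ would force $p=q=r$. Cases (b) and (c) therefore do not occur. □

### 7.2. Democracy functions

Let $h_-(N)$ and $h_+(N)$ be the infimum and the supremum of $\|\mathbf 1_\Gamma\|_{\mathfrak f_{p,r}}$ over all sets of $N$ tiles. By [7, Proposition 3.2], applied to $M$ or $M^{-1}$, both are comparable to $N^{1/p}$ when $|\det M|\ne1$.

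**Corollary 7.2.** *Let $|\det M|=1$. If $r<p$, then $h_-(N)=N^{1/p}$ and*

$$h_+(N)\sim\begin{cases}N^{1/p}(\log N)^{1/r-1/p}&\text{for exponential growth,}\\[2pt] \max_{\mathbf a}N^{\frac{1/r+(A(\mathbf a)-D(\mathbf a))/p}{1+A(\mathbf a)}}&\text{for polynomial growth.}\end{cases}$$

*If $r>p$, then $h_+(N)=N^{1/p}$ and*

$$h_-(N)\sim\begin{cases}N^{1/p}(\log N)^{1/r-1/p}&\text{for exponential growth,}\\[2pt] N^{\frac{1/r+\kappa/p}{1+\kappa}}&\text{for polynomial growth.}\end{cases}$$

*Consequently, for $p\ne r$ and $M$ invertible, the unit vectors are democratic in $\mathfrak f_{p,r}$ if and only if $|\det M|\ne1$.*

*Proof.* The two equalities follow from comparison with $\mathfrak f_{p,p}=\ell_p$ and Example 3.1. Examples 3.2 and 3.3 bound $h_+$ from below and $h_-$ from above. The lower bound for $h_-$ is Corollary 7.1 with $q=p$.

The upper bound for $h_+$ is Proposition 4.6. For exponential growth we take $\tau=q=p$. For polynomial growth we take $1/\tau=1/q$ equal to the largest of the displayed exponents of $N$. This number exceeds $1/p$, and (4.6) holds by its definition. □

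**Remark 7.3.** For a single Jordan block of size three and $r=2$, the function $h_+$ has two changes of regime:

$$h_+(N)\sim\begin{cases}N^{1/8+3/(4p)},&2\le p\le6,\\ N^{1/4},&6\le p\le12,\\ N^{1/2-3/p},&12\le p<\infty.\end{cases}$$

Multiplying the same matrix by any scalar greater than one replaces all three orders by $N^{1/p}$.

## REFERENCES

[1] P. BORWEIN and T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[2] J. BOURGAIN and L. GUTH, *Bounds on oscillatory integral operators based on multilinear estimates*, Geom. Funct. Anal. **21** (2011), 1239–1295.

[3] M. CHRIST and M. B. ERDOĞAN, *Mixed norm estimates for a restricted X-ray transform*, J. Anal. Math. **87** (2002), 187–198.

[4] A. CÓRDOBA, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math. **99** (1977), 1–22.

[5] S. DENDRINOS and B. STOVALL, *Uniform estimates for the X-ray transform restricted to polynomial curves*, J. Funct. Anal. **262** (2012), 4986–5020.

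[6] S. GAN, D. MALDAGUE, and C. OH, *Sharp local smoothing estimates for curve averages*, arXiv:2507.09696.

[7] G. GARRIGÓS and E. HERNÁNDEZ, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004).

[8] P. T. GRESSMAN, *Testing conditions for multilinear Radon-Brascamp-Lieb inequalities*, Trans. Amer. Math. Soc. **377** (2024). Numbering as in arXiv:2201.12201.

[9] K. GUO, D. LABATE, W.-Q. LIM, G. WEISS, and E. WILSON, *Wavelets with composite dilations and their MRA properties*, Appl. Comput. Harmon. Anal. **20** (2006), 202–236.

[10] L. GUTH, *The endpoint case of the Bennett-Carbery-Tao multilinear Kakeya conjecture*, Acta Math. **205** (2010), 263–286.

[11] M. HANSEN and W. SICKEL, *Best m-term approximation and Lizorkin-Triebel spaces*, J. Approx. Theory **163** (2011), 923–954.

[12] D. VERA, *Democracy of shearlet bases with applications to approximation and interpolation*, arXiv:1307.5342.

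[13] P. WOJTASZCZYK, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory **107** (2000), 293–314.

[14] R. ZHANG, *The endpoint perturbed Brascamp-Lieb inequalities with examples*, Anal. PDE **11** (2018), 555–581.

KEY WORDS AND PHRASES: Non-linear approximation, Triebel-Lizorkin sequence spaces, democracy functions, unipotent matrices, Kakeya-type inequalities.

2020 MATHEMATICS SUBJECT CLASSIFICATION: 41A17, 42B25, 46B45.
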